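\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\DIV}{\operatorname{div}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\nm}[1]{\|#1\|_2}

\title{Elementary proofs of the continuum limit and the estimation
rates for $\ell_p$-based Laplacian regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a geometric graph on $N$ points drawn from a density $\mu$ in
dimension $d$. El Alaoui, Cheng, Ramdas, Wainwright and Jordan showed
that the rescaled $p$-Laplacian energy of a function $f$ on this graph
tends to a multiple of $\int \nm{\nabla f}^p\mu^2$. They also derived
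the associated PDE, and bounded the errors of the $p=2$ and $p=\infty$
estimators in a one-dimensional cluster model. We give short,
self-contained proofs of these theorems. The limit is obtained from the
strong law for coin tosses, a rescaling and a rotation, without
$U$-statistics or tensors. It holds for all real $p\ge1$, with a
constant that corrects the original one for even $p\ge4$ and $d\ge2$.
Both error bounds follow from one telescoping sum and one Gaussian
integral. No kernel spectrum, metric entropy or chaining is needed, and
the bounds hold for every design with explicit constants.
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning extends a few observed labels to a
large set of unlabeled points by asking that nearby points receive
similar values. Given points $x_1,\dots,x_N$, weights $w_{ij}\ge0$ and
labels $(y_i)_{i\in O}$ on a small index set $O$, the $p$-Laplacian
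method solves
\begin{equation}\label{eq:J}
\min_f\ J_p(f):=\sum_{i,j=1}^N w_{ij}^p\,|f(x_i)-f(x_j)|^p
\quad\text{subject to $f(x_i)=y_i$ for $i\in O$.}
\end{equation}
The case $p=2$ goes back to~\cite{ZGL}. In dimension two and higher, its
solutions degenerate as unlabeled points are added~\cite{NSZ}.

El Alaoui, Cheng, Ramdas, Wainwright and Jordan~\cite{ECRWJ} studied the
role of $p$ through three theorems. Their first main result
(Theorem~3.1 there) is the continuum limit of $J_p$, and their second
(Theorem~3.2) is the Euler--Lagrange equation of the limit. The third
(Theorem~5.1) bounds the error of two regression estimators, only one of
which uses the density of the data. It has by far the longest proof.

\paragraph{Our contributions:}
We prove all three theorems without using any lemma of~\cite{ECRWJ}.

The original proof of the continuum limit rests on the strong law for
$U$-statistics and on an induction over tensors. We remove both. The
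only probabilistic fact we use is that the fraction of points in a box
converges. As a result, one event of probability one serves all
bandwidths, functions and exponents. The constant printed
in~\cite{ECRWJ} is incorrect in general, so we prove the theorem with
the correct one.

The largest simplification concerns the error bounds. In~\cite{ECRWJ},
one of them is derived from metric entropy and Dudley's integral. The
other requires solving an integral eigenvalue problem, locating the
roots of a transcendental equation and estimating a doubly indexed
series. Both then invoke the theory of localized Gaussian complexity. We
replace all of this by a single one-page argument, whose key step is to
compare the value of a function at each design point with its values at
the preceding ones.

The derivation of the PDE was already short, and we do not claim to
shorten it. We include a proof that also covers the points where the
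gradient vanishes.

\section{Random graph model}

Let $\mu$ be a bounded probability density on $\Omega=[0,1]^d$, extended
by zero to $\R^d$, and let $x_1,x_2,\dots$ be i.i.d.\ draws from $\mu$.
For a bounded non-increasing function $\varphi:\R_+\to\R_+$ and a
bandwidth $h>0$, the weights are
\[
w_{ij}=\varphi\big(\nm{x_i-x_j}/h\big).
\]
The sum in~\eqref{eq:J} runs over ordered pairs, which is the
normalization used in~\cite[Appendix~A]{ECRWJ}. Counting each edge once
would halve the limit below.

\section{Continuum limit and associated PDE}

We begin with the limit of the energy, taken first in the sample size
and then in the bandwidth.

\begin{theorem}\label{thm:limit}
Let $\mu$ be a bounded density. With probability one, for every real
$p\ge1$ and every continuously differentiable $f:\Omega\to\R$ with
bounded gradient,
\begin{equation}\label{eq:limit}
\lim_{h\to0}\ \lim_{N\to\infty}\frac{J_p(f)}{N^2h^{p+d}}
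=\kappa_p\int_\Omega\nm{\nabla f(x)}^p\mu^2(x)\,dx,
\qquad
\kappa_p:=\int_{\R^d}|z_1|^p\varphi(\nm z)^p\,dz.
\end{equation}
The value $\kappa_p=\infty$ is allowed, unless the right side is the
undefined product $\infty\cdot0$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:limit}.

\paragraph{The constant.}
In~\cite{ECRWJ} the result is stated for even $p$, with
$C_p=d^{-p/2}\int\nm z^p\varphi(\nm z)^p\,dz$ in place of $\kappa_p$. In
polar coordinates one sees that the ratio
$\int|z_1|^p\psi\big/\!\int\nm z^p\psi$ is the same for all radial
weights $\psi$. Computing it for the standard Gaussian density gives,
for even $p$,
\begin{equation}\label{eq:constant}
\kappa_p=\frac1d\cdot\frac3{d+2}\cdots\frac{p-1}{d+p-2}
\int\nm z^p\varphi(\nm z)^p\,dz.
\end{equation}
So $\kappa_p=C_p$ when $p=2$ or $d=1$. In all other cases the prefactor
in~\eqref{eq:constant} exceeds $d^{-p/2}$; for $p=4$ and $d=2$ it is
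$3/8$ rather than $1/4$. The error arises in~\cite[Lemma~A.1]{ECRWJ},
where an induction hypothesis about radial weights is applied to a
weight containing the non-radial factor $\langle u,z\rangle^2$.

The value of the constant has no effect on the limiting problem
\begin{equation}\label{eq:variational}
\inf_g\int_\Omega\nm{\nabla g(x)}^p\mu^2(x)\,dx
\quad\text{subject to $g(x_i)=y_i$ for $i\in O$,}
\end{equation}
where $O$ is finite. To state its optimality conditions, write
$\Delta_2f=\Tr\nabla^2f$ and
$\Delta_\infty f=\langle\nabla f,\nabla^2f\,\nabla f\rangle/\nm{\nabla f}^2$,
with $\Delta_\infty f=0$ where $\nabla f=0$.

\begin{theorem}\label{thm:pde}
Let $p\ge2$, let $\mu$ be bounded and continuously differentiable on
$\Omega$, and let $f$ be a twice-differentiable minimizer
of~\eqref{eq:variational}. At every interior point of $\Omega$,
\begin{subequations}
\begin{equation}\label{eq:div}
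\DIV\big(\mu^2\nm{\nabla f}^{p-2}\nabla f\big)=0.
\end{equation}
At every interior point where $\mu>0$, so that $\log\mu$ is defined,
\begin{equation}\label{eq:nondiv}
\Delta_2f+2\langle\nabla\log\mu,\nabla f\rangle+(p-2)\Delta_\infty f=0.
\end{equation}
\end{subequations}
\end{theorem}

Where $\mu>0$, the left side of~\eqref{eq:div} equals
$\mu^2\nm{\nabla f}^{p-2}$ times the left side of~\eqref{eq:nondiv}, for
any twice-differentiable $f$. This is the equivalence derived
in~\cite{ECRWJ}. The proof in Appendix~\ref{app:pde} also treats the
points where this factor vanishes.

\section{Estimation with and without knowledge of $\mu$}

We now recall the regression model of~\cite[Section~5]{ECRWJ}. Fix
$\epsilon\in(0,1/2)$, and define a density and a target function on
$[-1,1]$ by
\[
\mu(x)=\begin{cases}\sqrt\epsilon&|x|\le\epsilon,\\
a&|x|>\epsilon,\end{cases}
\qquad
f^*(x)=\begin{cases}x/\epsilon&|x|\le\epsilon,\\
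\operatorname{sign}(x)&|x|>\epsilon,\end{cases}
\qquad\text{where } a=\frac{1/2-\epsilon^{3/2}}{1-\epsilon}.
\]
At design points $x_1,\dots,x_n$ we observe $y_i=f^*(x_i)+\sigma\xi_i$,
where the $\xi_i$ are i.i.d.\ standard normal.\footnote{The noise is
printed as $\sigma^2\xi_i$ in~\cite{ECRWJ}, but the analysis there
treats $\sigma$ as the standard deviation, as we do.} For odd,
absolutely continuous $f$, let
\[
\|f\|_\Hil^2=\int_{-1}^1f'^2\mu^2,\qquad
\|f\|_\Lip=\|f'\|_\infty,\qquad
\|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2.
\]
The estimators $\fhat_\Hil$ and $\fhat_\Lip$ minimize
$\sum_i(y_i-f(x_i))^2$ over such functions, subject to
$\|f\|_\Hil\le2$ and $\|f\|_\Lip\le1/\epsilon$ respectively. The target
is feasible for both, since $\|f^*\|_\Hil^2=2$ and
$\|f^*\|_\Lip=1/\epsilon$.

\begin{theorem}\label{thm:rates}
For all $\epsilon\in(0,1/2)$, $\sigma>0$, $n\ge1$ and
$x_1,\dots,x_n\in[-1,1]$, the bound
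\begin{equation}\label{eq:rateH}
\|\fhat_\Hil-f^*\|_n^2\le185\Big(\frac{\sigma^2}{n}\Big)^{2/3}
\end{equation}
holds with probability at least $1-\exp\{-3(n/\sigma^2)^{1/3}\}$, and
the bound
\begin{equation}\label{eq:rateL}
\|\fhat_\Lip-f^*\|_n^2\le56\Big(\frac{\sigma^2}{\epsilon n}\Big)^{2/3}
\end{equation}
holds with probability at least
$1-\exp\{-(\epsilon^{-2}n/\sigma^2)^{1/3}\}$.
\end{theorem}

Conditioning on a design drawn from $\mu$ recovers
\cite[Theorem~5.1]{ECRWJ} with $(c_0,c_1,c_2,c_3)=(3,185,1,56)$. The
second probability is better than the one stated there, which has
$\epsilon^2$ in place of $\epsilon^{-2}$.

\subsection{Outline of the proof}

The two estimators are instances of one problem. Let $\rho>0$ be a
weight on $[0,1]$ with $\int_0^1 1/\rho\le1$. Let $\mathcal W$ be the
space of odd, absolutely continuous functions $g$ on $[-1,1]$ for which
\[
|g|_\rho^2:=\int_0^1g'^2\rho<\infty.
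\]
Each constraint set lies in a ball of such a space: $\rho$ is constant
for $\fhat_\Lip$ and proportional to $\mu^2$ for $\fhat_\Hil$. The only
property of $\mu$ that matters is that $\int\mu^{-2}$ stays bounded as
$\epsilon\to0$.

For a parameter $m>0$, we combine the error at the design points and the
energy into one norm,
\begin{equation}\label{eq:star}
\|g\|_\star^2:=\sum_{i=1}^ng(x_i)^2+\frac n{m^2}\,|g|_\rho^2.
\end{equation}
The following lemma says that, in this norm, the problem has at most
$4m$ effective degrees of freedom.

\begin{lemma}\label{lem:sum}
For every $m>0$ and all $x_1,\dots,x_n\in[-1,1]$,
\[
\sum_{i=1}^n\ \sup_{g\in\mathcal W,\ \|g\|_\star\le1}g(x_i)^2\le4m.
\]
\end{lemma}

Given the lemma, the argument is the same as for linear regression with
$4m$ parameters. The noise contributes a squared error of order
$\sigma^2m$, and a ball of radius $R$ contributes one of order
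$nR^2/m^2$. Balancing the two gives the theorem. Appendix~\ref{app:rates}
contains the complete proof.

\section{Related work}

For $p=2$, the continuum limit appears in~\cite{BCH,NSZ}. The steps in
our proof of Theorem~\ref{thm:limit} are individually classical. Passing
from countably many test sets to all test functions is the idea behind
Varadarajan's theorem~\cite{V}, and strong laws for almost everywhere
continuous kernels are obtained along such lines in~\cite{ABDGHW}. The
rescaling and rotation are those of Bourgain, Brezis and
Mironescu~\cite{BBM}. The correct constant $\kappa_p$ is already used by
Slep\v{c}ev and Thorpe~\cite{ST}, who address the harder question of
convergence of minimizers by $\Gamma$-convergence and optimal transport.

The behavior of the PDE at critical points is related to the equivalence
of weak and viscosity solutions~\cite{JLM,C}. Our test along
eigenvectors of the Hessian is borrowed from that theory.

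The rate $n^{-2/3}$ for Sobolev and Lipschitz balls is classical, as is
the basic inequality for least squares~\cite{vdG}. The coordinate
$\int\mu^{-2}$ appears in the kernel computed in~\cite{NSZ}. After
changing to this coordinate, one could also reach~\eqref{eq:rateH}
through the entropy theory in~\cite{vdG}. That route needs a covering
estimate, chaining and a localization argument. Rates for graph
Laplacian smoothing are proved in~\cite{GBT} through estimates of the
graph spectrum.

The terms in Lemma~\ref{lem:sum} are ridge leverage scores~\cite{EM},
written in the variational form of~\cite{PBV}. Their sum is the
effective dimension, whose role in error bounds is well known~\cite{Z}.
We combine it with the standard Chernoff bound for Gaussian quadratic
forms (see~\cite{LM}). The closest work to the lemma that we know of is
by Janz, Akhavan and Tsybakov~\cite{JAT}. They bound the effective
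dimension uniformly over designs, in much greater generality, by
majorizing the kernel with a low-rank kernel plus one with small
diagonal. Our proof needs neither a kernel nor a low-rank approximation.
It applies the usual averaging proof of the one-dimensional Sobolev
inequality to windows containing a fixed number of design points, and
the lengths of these windows telescope.

\section{Conclusion and open problems}

We have seen that the theorems of~\cite{ECRWJ} need few tools. The
continuum limit follows from equidistribution in boxes and a change of
variables. The two error bounds are one inequality applied with two
weights. Theorem~\ref{thm:limit}, like the original, concerns a fixed
function. Convergence of the constrained minimizers requires further
conditions on the bandwidth~\cite{ST}.

We leave two questions. First, we have not determined whether the factor
$\epsilon^{-2/3}$ in~\eqref{eq:rateL} is sharp for this particular
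target. Second, Lemma~\ref{lem:sum} uses the order of the real line. It
would be interesting to know whether a similar averaging argument
recovers the rates of~\cite{GBT} in higher dimensions.

\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\paragraph{The limit in $N$.}
By the strong law for coin tosses, almost surely
$N^{-1}\#\{i\le N:x_i\in B\}\to\int_B\mu$ for each of the countably many
boxes $B\subset\Omega$ with rational corners. Fix such a sample; the
rest of the proof is deterministic. Multiplying two of these limits
shows that
\begin{equation}\label{eq:riemann}
\frac1{N^2}\sum_{i,j=1}^Nk(x_i,x_j)\longrightarrow
\iint k(x,x')\mu(x)\mu(x')\,dx\,dx'
\end{equation}
when $k$ is the indicator of $B\times B'$. By linearity the same holds
for step functions on rational grids. Since $\mu$ is bounded, squeezing
between upper and lower step functions extends~\eqref{eq:riemann} to
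every Riemann integrable $k$ on $\Omega^2$.

Take $k(x,x')=\varphi(\nm{x-x'}/h)^p|f(x)-f(x')|^p$. It is Riemann
integrable because it is bounded and almost everywhere continuous, the
monotone function $\varphi$ having only countably many jumps.
Substituting $x'=x+hz$ in~\eqref{eq:riemann} gives, for every $h>0$,
\begin{equation}\label{eq:inner}
\lim_{N\to\infty}\frac{J_p(f)}{N^2h^{p+d}}
=\int_{\R^d}\!\int_\Omega\varphi(\nm z)^p\,D_h(x,z)^p\,
\mu(x)\mu(x+hz)\,dx\,dz.
\end{equation}
Here $D_h(x,z)=|f(x+hz)-f(x)|/h$ if $x+hz\in\Omega$, and $D_h(x,z)=0$
otherwise.

\paragraph{The limit in $h$.}
Suppose that $\kappa_p<\infty$, or equivalently that
$\nm z^p\varphi(\nm z)^p$ is integrable. Let $M=\sup\nm{\nabla f}$.
Since $\Omega$ is convex, $D_h\le M\nm z$. Replacing $\mu(x+hz)$ by
$\mu(x)$ therefore changes~\eqref{eq:inner} by at most
\[
M^p\|\mu\|_\infty\int\nm z^p\varphi(\nm z)^p\,
\|\mu(\cdot+hz)-\mu\|_{L^1}\,dz.
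\]
This tends to zero, because the $L^1$ norm is at most $2$ and
translation is continuous in $L^1$. For interior $x$ we have
$D_h(x,z)\to|\langle\nabla f(x),z\rangle|$. By dominated convergence,
\eqref{eq:inner} thus tends to
\[
\int_\Omega\mu^2(x)\int_{\R^d}\varphi(\nm z)^p\,
|\langle\nabla f(x),z\rangle|^p\,dz\,dx.
\]
Choose orthonormal coordinates for $z$ whose first axis is along
$\nabla f(x)$. The inner integral is then $\kappa_p\nm{\nabla f(x)}^p$,
which proves~\eqref{eq:limit}.

If $\kappa_p=\infty$ and $\int\nm{\nabla f}^p\mu^2>0$, bound
\eqref{eq:inner} from below by replacing $\varphi$ with
$\varphi\mathbf 1_{[0,T]}$. Applying the finite case and letting
$T\to\infty$ shows that the limit is infinite. \qed

\section{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

The map $\Phi(v)=\nm v^{p-2}v$ is continuously differentiable, with
derivative $\nm v^{p-2}\big(I+(p-2)vv^\top/\nm v^2\big)$ at $v\ne0$.
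Hence $F=\mu^2\Phi(\nabla f)$ is differentiable. Where $\mu>0$, the
chain rule gives
\begin{equation}\label{eq:factor}
\DIV F=\mu^2\nm{\nabla f}^{p-2}
\big(\Delta_2f+2\langle\nabla\log\mu,\nabla f\rangle
+(p-2)\Delta_\infty f\big).
\end{equation}

Fix an interior point $x$ and $\eta\in C_c^\infty(\R^d\setminus\{0\})$.
For small $r>0$, the function $\eta((\cdot-x)/r)$ is supported inside
$\Omega$ and vanishes at all labeled points. The first variation
of~\eqref{eq:variational} in this direction is therefore zero. Since
$\int\nabla\eta=0$, we can write this as
\[
\int\big\langle F(x+rz)-F(x),\nabla\eta(z)\big\rangle\,dz=0.
\]
Suppose that, for some $q$, the fields $r^{-q}(F(x+rz)-F(x))$ converge
locally uniformly as $r\to0$ to a $C^1$ field $V(z)$. Passing to the
limit and integrating by parts then shows that $\DIV V(z)=0$ for
$z\ne0$.

With $q=1$ we have $V(z)=DF(x)z$, which gives~\eqref{eq:div}.
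By~\eqref{eq:factor}, equation~\eqref{eq:nondiv} follows when $\mu(x)>0$
and $\nabla f(x)\ne0$.

If $\mu(x)>0$ and $\nabla f(x)=0$, then~\eqref{eq:nondiv} says that the
symmetric matrix $H=\nabla^2f(x)$ has trace zero. With $q=p-1$ we have
$V(z)=\mu^2(x)\Phi(Hz)$. At an eigenvector of $H$ with eigenvalue
$\lambda\ne0$, the equation $\DIV V=0$ reads $\Tr H+(p-2)\lambda=0$. If
$\Tr H$ were nonzero, we could choose $\lambda$ of the same sign, a
contradiction. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\subsection{Proof of the bounds~\eqref{eq:rateH} and~\eqref{eq:rateL}}

Let $\fhat$ be either estimator. We first choose $\rho$ and $R$ so that
$\int_0^11/\rho\le1$ and every feasible $f$ satisfies $|f|_\rho\le R$.
For $\fhat_\Lip$, take $\rho=1$ and $R=1/\epsilon$. For $\fhat_\Hil$,
take $\rho=18\mu^2$ and $R=6$. This is valid because
$|f|_\rho=3\|f\|_\Hil$, and because
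$\epsilon^{3/2}\le3\epsilon/4\le(1+\epsilon)/4$ gives $a\ge1/4$, whence
\[
\int_0^1\mu^{-2}=1+\frac{1-\epsilon}{a^2}\le17.
\]
Set $m=(R^2n/\sigma^2)^{1/3}$. We will show that, with probability at
least $1-e^{-m}$,
\begin{equation}\label{eq:master}
\|\fhat-f^*\|_n^2\le\frac{56\sigma^2m}{n}
=56\Big(\frac{R\sigma^2}{n}\Big)^{2/3}.
\end{equation}
Both claims follow, since $3\le6^{2/3}\le185/56$.

\paragraph{The noise.}
The map $g\mapsto g'$ identifies $\mathcal W$ with $L^2(\rho)$, and
$|g(x)|\le|g|_\rho$ by Cauchy--Schwarz. So $\mathcal W$ is a Hilbert
space under the norm~\eqref{eq:star}, and there are $e_i\in\mathcal W$
with $g(x_i)=\langle e_i,g\rangle_\star$ for all $g$. Let $A$ be their
$n\times n$ Gram matrix. Lemma~\ref{lem:sum} says that
$\Tr A=\sum_i\|e_i\|_\star^2\le4m$. Moreover, for $c\in\R^n$ and
$u=\sum_ic_ie_i$,
\[
\|u\|_\star^2=\sum_ic_iu(x_i)\le\nm c\,\|u\|_\star.
\]
Thus $c^\top Ac=\|u\|_\star^2\le\nm c^2$, and the eigenvalues
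$\alpha_j$ of $A$ lie in $[0,1]$.

Put $G=\sum_i\xi_ie_i$, so that $\|G\|_\star^2=\xi^\top A\xi$.
Diagonalizing $A$ and using $1-\alpha/2\ge e^{-\alpha}$ on $[0,1]$, we
get
\[
\E e^{\|G\|_\star^2/4}=\prod_{j=1}^n(1-\alpha_j/2)^{-1/2}
\le e^{(\Tr A)/2}\le e^{2m}.
\]
By Markov's inequality, $\|G\|_\star^2\le12m$ with probability at least
$1-e^{-m}$.

\paragraph{The error.}
Let $g=\fhat-f^*$. Since $\fhat$ fits the data at least as well as $f^*$
does,
\[
\sum_ig(x_i)^2\le2\sigma\sum_i\xi_ig(x_i)
=2\sigma\langle G,g\rangle_\star.
\]
We also have $(n/m^2)|g|_\rho^2\le4R^2n/m^2=4\sigma^2m$. Adding the two
inequalities gives
\[
\|g\|_\star^2\le2\sigma\langle G,g\rangle_\star+4\sigma^2m
\le\tfrac12\|g\|_\star^2+2\sigma^2\|G\|_\star^2+4\sigma^2m.
\]
Hence
$n\|g\|_n^2\le\|g\|_\star^2\le4\sigma^2\|G\|_\star^2+8\sigma^2m$. On the
event $\|G\|_\star^2\le12m$ this is at most $56\sigma^2m$, which
proves~\eqref{eq:master}. \qed

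\subsection{Proof of Lemma~\ref{lem:sum}}

Relabel the points so that $t_i=|x_i|$ is non-decreasing, and put
$t_j=0$ for $j\le0$. Let $s_j=\int_0^{t_j}1/\rho\in[0,1]$ and
$k=\lceil n/m\rceil$. Suppose that $\|g\|_\star\le1$. Since $g$ is odd,
$g(0)=0$ and $g(t_i)^2=g(x_i)^2$. Therefore
$\sum_{j\le n}g(t_j)^2\le1$ and $|g|_\rho^2\le m^2/n$.

For $i-k<j\le i$, the Cauchy--Schwarz inequality gives
\[
g(t_i)^2\le2g(t_j)^2+2\Big(\int_{t_j}^{t_i}g'\Big)^2
\le2g(t_j)^2+\frac{2m^2}{n}(s_i-s_{i-k+1}).
\]
Averaging over these $k$ values of $j$, we obtain
\[
\sup_{\|g\|_\star\le1}g(x_i)^2
\le\frac2k+\frac{2m^2}{n}(s_i-s_{i-k+1}).
\]
The sum of $s_i-s_{i-k+1}$ over $1\le i\le n$ telescopes to
$\sum_{j=n-k+2}^ns_j\le k-1$. Since $k-1\le n/m\le k$, the sum in the
lemma is at most
\[
\frac{2n}{k}+\frac{2m^2}{n}(k-1)\le4m,
\]
as claimed. \qed

\end{document}
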